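# Sharp Variance Lower Bounds for Rank-based Distributed Inference in Transelliptical Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of an entry of the latent precision matrix of a transelliptical graphical model when $N=mn$ observations are split over $m$ machines and each machine works with its own ranks. Xu, Tian and Gu (2016) proposed such a method based on Kendall's tau. Kendall's tau is inefficient on pooled data, so one might expect to reduce their asymptotic variance. We prove that this is impossible when $n$ is fixed and $m\to\infty$, whatever the amount of communication. Their variance is a local minimax lower bound for an isolated edge at the Gaussian in every dimension, and at every normal scale mixture in dimension two. It is attained up to $O(1/n)$. In dimension two we also find the exact normalized minimax risk. It equals $2(2n-1)/\{3(n-1)\}$ and is attained by averaging Kendall's tau. This constant always exceeds $4/3$, while pooled ranks achieve $1$ on the classes used for the lower bound. The proofs rest on a uniqueness theorem: up to symmetry, polynomials in Kendall's tau are the only expected rank statistics that do not depend on the elliptical generator.

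## 1 Introduction

The transelliptical graphical model (Liu et al., 2012) describes a random vector that becomes elliptical after increasing transformations of its coordinates. The parameter of interest is the latent precision matrix $\boldsymbol\Theta^*$. The marginal transformations and the generator of the elliptical law are unknown. Ranks remove the transformations. Kendall's tau also removes the generator, because its mean is $(2/\pi)\arcsin\Sigma^*_{jk}$ for every generator.

Xu, Tian and Gu (2016) brought this model to the distributed setting. Each worker computes its Kendall's tau matrix and a debiased estimate of $\boldsymbol\Theta^*$, and the master averages the estimates. Their confidence intervals use the variance $\sigma_{jk}^2$ of the centralized estimator based on Kendall's tau. Other rank methods can have smaller variance on pooled data. It is therefore natural to ask whether the workers should use a better rank statistic, or the master a better aggregation rule.

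In this paper, we show that neither change can beat $\sigma_{jk}^2$ in general when the machines are numerous. We give the master all the within-machine ranks, so our bounds cover any number of bits and rounds. For fixed $n\ge2$ and $m\to\infty$, we prove three results.

1. In every dimension, $\sigma^2_{12}$ is a local minimax lower bound at any Gaussian model in which nodes 1 and 2 are disconnected from the other nodes. For $d=2$ this holds at every normal scale mixture. At $\boldsymbol\Theta^*=\mathbf I$ the bound is $\pi^2/9$, and pooled ranks do strictly better.
2. For $d=2$, the normalized minimax risk over all generators converges to
$$c_n=\frac{2(2n-1)}{3(n-1)}=2,\ \frac53,\ \frac{14}{9},\ \dots\ \searrow\ \frac43 .$$
Pooled ranks achieve $1$ on the classes that give this lower bound. Splitting the sample thus has a first-order cost that persists for arbitrarily large $n$.
3. If the mean of a bivariate rank statistic does not depend on the generator, then it is a polynomial in Kendall's tau on all exchangeable, centrally symmetric distributions.

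The reason is that a master with many machines needs estimating equations that are exactly unbiased at sample size $n$. We show that for all but countably many correlations, every such equation is also valid for symmetric laws that are not elliptical. Local ranks therefore cannot exploit ellipticity, and the nonparametric information bound for Kendall's tau applies.

### 1.1 Organization of the Paper

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the results, which are proved in Section 5. Section 6 concludes. Appendices A and B prove the key technical lemma, and Appendix C states the published results that we use.

### 1.2 Notation

We write $z=(x,y)$ for the first two coordinates of an observation, and $s(z)=\operatorname{sign}(xy)$. For finite signed measures on $\mathbb R^2$, put
$$\tau(Q,Q')=\iint s(z-z')\,\mathrm dQ(z)\,\mathrm dQ'(z'),\qquad \tau(Q)=\tau(Q,Q).$$
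We call $Q$ *symmetric* if it is invariant under $(x,y)\mapsto(y,x)$ and $z\mapsto-z$, and $|Q|$ has atomless margins. We let $\boldsymbol\Sigma_\rho$ be the $2\times2$ correlation matrix with off-diagonal entry $\rho$. We put $\tau_\rho=(2/\pi)\arcsin\rho$ and write $\tau_\rho'$ for its derivative.

## 2 Related Work

Averaging of local estimators has been studied by Rosenblatt and Nadler (2014) and Liu and Ihler (2014). Debiased versions were developed by Lee et al. (2015) and Battey et al. (2015) for regression, and by Arroyo and Hou (2016) for Gaussian graphical models. These works analyze particular aggregation schemes. The closest work to ours is Xu et al. (2016), which gives upper bounds only. Barber and Kolar (2018) treat centralized inference with Kendall's tau.

Information bounds for Gaussian copulas were obtained by Klaassen and Wellner (1997), Hoff et al. (2014) and Segers et al. (2014). There the generator is known and the ranks are pooled. Kendall's tau is classically efficient for its own mean when the distribution is unrestricted; see, for example, Dette and Han (2026). Our bound holds inside the much smaller elliptical model. Koike and Hofert (2020) compare the variances of specific concordance measures.

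The mean of Kendall's tau is free of the generator (Lindskog et al., 2003), while Spearman's rho is not (Hult and Lindskog, 2002). We know of no earlier classification of rank statistics with this property. Our least favorable generators approach the singular copula that McNeil et al. (2022) obtain from Student copulas as the degrees of freedom vanish.

Our tools come from the geometry of simplices. The representation of orthant probabilities as iterated integrals goes back to Schläfli's formula and Aomoto (1977); see also Chen (1977) and Goncharov (1999). Expanding functions of orderings in products of signs follows Varchenko and Gelfand (1987). The combs in Appendix B correspond to standard bases of free Lie algebras (Reutenauer, 1993).

## 3 Transelliptical Graphical Models and Local Ranks

### 3.1 Problem Setting

**Definition 3.1.** A vector $\boldsymbol X\in\mathbb R^d$ is transelliptical if $(f_j(X_j))_{j\le d}$ has the law of $\xi\boldsymbol\Sigma^{*1/2}\mathbf U$ for some strictly increasing $f_j$. Here $\boldsymbol\Sigma^*$ is a positive definite correlation matrix, $\mathbf U$ is uniform on the unit sphere, and the generator $\xi>0$ is independent of $\mathbf U$. The latent precision matrix is $\boldsymbol\Theta^*=\boldsymbol\Sigma^{*-1}$.

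Ranks do not depend on the $f_j$, so we take them to be the identity. We use the submodel
$$\boldsymbol\Sigma^*=\operatorname{diag}(\boldsymbol\Sigma_\rho,\boldsymbol\Sigma'),\qquad \Theta^*_{12}=\theta(\rho)=-\frac{\rho}{1-\rho^2},$$
where $\boldsymbol\Sigma'$ is arbitrary, fixed and known. Lower bounds for this submodel hold in every model that contains it.

Let $P_{\rho,G}$ be the normal scale mixture $\int N(\mathbf 0,v\boldsymbol\Sigma^*)\,\mathrm dG(v)$. For $K>1$, let $\mathcal G_K$ be the set of mixing laws on $[1,K]$. The Gaussian case is $G=\delta_1$.

**Definition 3.2.** A *rank function* of $n$ observations is a function of their $d$ coordinatewise orderings. Suppose that $m$ machines each hold $n\ge2$ of the $N=mn$ i.i.d. observations. An estimator is *rank-local* if it is a possibly randomized function of the within-machine orderings.

Algorithm 1 of Xu et al. (2016) is rank-local. So is every interactive protocol in which the workers access their data only through ranks.

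### 3.2 Kendall's tau Statistic

Let $z'$ be an independent copy of $z$, and define
$$\kappa(z)=\mathbb E[s(z-z')\mid z],\qquad \zeta=\operatorname{Var}\kappa(z),\qquad \gamma_\rho=\frac{\theta'(\rho)}{\tau'_\rho},\qquad \omega_\rho^2=\gamma_\rho^2(1-\tau_\rho^2).$$
In our submodel, the variance in Theorem 5.9 of Xu et al. (2016) is
$$\sigma_{12}^2=\pi^2\frac{(1+\rho^2)^2}{(1-\rho^2)^3}\,\zeta=4\gamma_\rho^2\zeta .$$
We use their theorem only as the source of this benchmark.

Suppose that $\rho$ lies in a compact interval $I\subset(-1,1)$. Let $\bar\tau$ be the average of the $m$ local Kendall statistics. Project $\sin(\pi\bar\tau/2)$ onto $I$ and apply $\theta$, and call the result $\widehat\Theta^{\rm avg}$. Hoeffding's (1948) variance formula and a Taylor expansion give
$$N\,\mathbb E(\widehat\Theta^{\rm avg}-\Theta^*_{12})^2\le\gamma_\rho^2\,\frac{4(n-2)\zeta+2(1-\tau_\rho^2)}{n-1}+O(m^{-1/2}).\tag{3.1}$$
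This is uniform in $\rho\in I$ and in the generator, because the local statistics are bounded.

## 4 Main Theory

Throughout, $n$ and $d$ are fixed, and $\inf_{\widehat\Theta}$ runs over rank-local estimators.

### 4.1 Main Results for Distributed Inference

Fix any $K>1$. For $0<\delta<1-|\rho_0|$, define
$$\mathcal N_\delta(\rho_0,G_0)=\big\{(\rho,(1-\epsilon)G_0+\epsilon G_1):\ |\rho-\rho_0|\le\delta,\ 0\le\epsilon\le\delta,\ G_1\in\mathcal G_K\big\},$$
$$\mathcal R_m(\delta;\rho_0,G_0)=\inf_{\widehat\Theta}\ \sup_{\mathcal N_\delta(\rho_0,G_0)}N\,\mathbb E(\widehat\Theta-\Theta_{12}^*)^2 .$$

**Theorem 4.1.** Suppose that $d\ge2$ and $G_0=\delta_1$, or that $d=2$ and $G_0$ is any law on $(0,\infty)$. Let $\rho_0\in(-1,1)$, and evaluate $\sigma_{12}^2$ at $(\rho_0,G_0)$. Then, for every $\delta$,
$$\liminf_{m\to\infty}\mathcal R_m(\delta;\rho_0,G_0)\ge\sigma_{12}^2 .$$
Conversely,
$$\lim_{\delta\to0}\limsup_{m\to\infty}\mathcal R_m(\delta;\rho_0,G_0)\le\sigma^2_{12}+\frac{2\omega_{\rho_0}^2}{n-1}.$$

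**Remark 4.2.** At the Gaussian, the lower bound uses only mixing laws on $[1,K]$, with $K$ as close to $1$ as we like. Thus arbitrarily small uncertainty about the generator forces the variance of Kendall's tau. At $\boldsymbol\Theta^*=\mathbf I$ we have $\zeta=1/9$ and $\sigma_{12}^2=\pi^2/9$.

In the worst case over generators, the upper and lower bounds agree for every $n$.

**Theorem 4.3.** Let $d=2$, and let $I\subset(-1,1)$ be a compact interval of positive length. Then
$$\lim_{m\to\infty}\ \inf_{\widehat\Theta}\ \sup_{\rho\in I,\ \xi}\ \frac{N\,\mathbb E(\widehat\Theta-\Theta^*_{12})^2}{\omega_\rho^2}=c_n=\frac{2(2n-1)}{3(n-1)},$$
and $\widehat\Theta^{\rm avg}$ attains the limit. If the generators are restricted to $\mathcal G_K$, the corresponding lower limit tends to $c_n$ as $K\to\infty$.

Neither lower bound survives when the ranks are pooled.

**Proposition 4.4.** For each $K$, there are estimators based on the ranks of the pooled sample with the following properties.

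(a) In the setting of Theorem 4.3,
$$\limsup_{N\to\infty}\ \sup_{\rho\in I,\,G\in\mathcal G_K}N\,\mathbb E(\widehat\Theta-\Theta_{12}^*)^2/\omega_\rho^2\le1 .$$

(b) In every dimension,
$$\limsup_{\delta\to0}\ \limsup_{N\to\infty}\ \sup_{\mathcal N_\delta(0,\delta_1)}N\,\mathbb E(\widehat\Theta-\Theta_{12}^*)^2\le\frac{7\pi^2}{64}<\frac{\pi^2}9 .$$

### 4.2 Main Result for Generator-free Rank Statistics

**Theorem 4.5.** Let $h$ be a rank function of $n$ bivariate observations, and let $K>1$. Suppose that for each $\rho$ in some open interval, the mean of $h$ under $P_{\rho,G}$ is the same for all $G\in\mathcal G_K$. Then there is a polynomial $p$ of degree at most $n/2$ such that
$$\mathbb E_Qh=p(\tau(Q))$$
for every symmetric distribution $Q$. Every polynomial of degree at most $n/2$ arises in this way.

**Remark 4.6.** The entry $\theta(\rho)$ is not a polynomial in $\tau_\rho$. Hence, for $d=2$, no rank function is unbiased for $\Theta^*_{12}$ throughout the model, whatever debiasing step is used. This is why $\widehat\Theta^{\rm avg}$ averages before it inverts.

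## 5 Proofs of the Main Theory

For a rank function $h$ of $n$ observations and $\lambda\in(0,\infty)^n$, let $F[h](\lambda)$ be its mean when the observations are independent with laws $N(\mathbf 0,\boldsymbol\Sigma^*/\lambda_i)$. This function is real analytic in $\lambda$. If $h$ is invariant under relabeling the observations, then
$$\mathbb E_{P_{\rho,G}}h=c\ \text{ for all finitely supported $G$ on }(1,K]\quad\Longrightarrow\quad F[h]\equiv c.\tag{5.1}$$
Indeed, for $G=\sum_{i\le n}w_i\delta_{1/\lambda_i}$, the mean of $h-c$ is a homogeneous polynomial in $w$ that vanishes on the simplex. Its coefficient of $w_1\cdots w_n$ is $n!\,(F[h](\lambda)-c)$.

The following lemma is proved in Appendix A.

**Lemma 5.1.** Given $\boldsymbol\Sigma'$, there is a set of *generic* values of $\rho$, with countable complement, such that the following hold for every $n$ and every rank function $h$.

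(a) Let $d=2$. There are polynomials $p_0,\dots,p_r$ of degree at most $n/2$ and rank functions $h_0=1,h_1,\dots,h_r$, depending only on $h$, such that
$$\int h\,\mathrm dQ^{\otimes n}=\sum_jp_j(\tau(Q))\int h_j\,\mathrm dQ^{\otimes n}$$
for every symmetric signed measure $Q$ of mass one. If $\rho$ is generic and $F[h]\equiv c$, then $p_0(\tau_\rho)=c$ and $p_j(\tau_\rho)=0$ for $j\ge1$.

(b) Let $d\ge2$, let $\rho$ be generic, and let $F[h]\equiv0$. If the $Q_i$ are symmetric signed measures with margins $N(0,1/\lambda_i)$, then
$$\Big|\int h\ \mathrm d\bigotimes_{i}\big(Q_i\otimes N(\mathbf 0,\boldsymbol\Sigma'/\lambda_i)\big)\Big|\le C\max_{i\ne j}|\tau(Q_i,Q_j)-\tau_\rho| .$$
Here $C$ depends only on $h$ and on a bound for the total variations of the $Q_i$.

### 5.1 Proof of Theorem 4.5

We may assume that $h$ is invariant under relabeling. By (5.1) and Lemma 5.1(a), each $p_j$ with $j\ge1$ has infinitely many zeros, so it vanishes. Take $p=p_0$. Conversely, $\prod_{i\le r}s(z_{2i-1}-z_{2i})$ has mean $\tau(Q)^r$. $\square$

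### 5.2 Proof of Theorem 4.1

The next lemma lets us use non-elliptical perturbations in a lower bound for the elliptical model. Let $Q_0$ be the law of $z$ under $P_{\rho,G_0}$. For a signed measure $\nu$ of mass zero, put
$$J(\nu)=\sum_\pi \dot p_\pi^2/p_\pi .$$
Here $p_\pi>0$ is the $Q_0^{\otimes n}$-probability of the pair of orderings $\pi$, and $\dot p_\pi$ is its derivative along $Q_0+t\nu$ at $t=0$.

**Lemma 5.2.** Let $\rho$ be generic. Let $\nu$ be symmetric, with mass zero and $\tau(\nu,Q_0)\ne0$. Suppose that $d=2$, or that $G_0=\delta_1$ and $\nu$ has zero margins. Then, for every $\delta$,
$$\liminf_{m\to\infty}\mathcal R_m(\delta;\rho,G_0)\ge\frac{4n\gamma_\rho^2\,\tau(\nu,Q_0)^2}{J(\nu)} .$$

*Proof.* Rescale $\nu$ so that $2\tau(\nu,Q_0)=\tau_\rho'$. For a signed measure $P$ on $\mathbb R^d$, let $\mathbf p(P)$ be the vector of $P^{\otimes n}$-masses of the $n!^d$ tuples of orderings.

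**Step 1: the nuisance directions.** Take distinct $v_1,\dots,v_r\in(1,K]$ and weights $w_0,\dots,w_r$ that sum to one. Put $G_w=w_0G_0+\sum_{j\ge1} w_j\delta_{v_j}$ and $P_w=P_{\rho,G_w}$. The map $w\mapsto\mathbf p(P_w)$ is polynomial, so the Zariski closure $\mathcal V$ of its image is irreducible.

Choose the $v_j$ to maximize $\dim\mathcal V$. Adding further atoms then leaves $\mathcal V$ unchanged. Hence $\mathcal V$ contains $\mathbf p(P_{\rho,G})$ for every finitely supported $G$ on $(1,K]$.

Let $\Psi$ be a real polynomial that vanishes on $\mathcal V$. By using disjoint groups of observations and symmetrizing, we can write $\Psi(\mathbf p(P))=\int h\,\mathrm dP^{\otimes n'}$ for all $P$ of mass one. Here $h$ is a rank function of some number $n'$ of observations, invariant under relabeling. By (5.1), $F[h]\equiv0$.

**Step 2: a tangent vector.** Let $\dot P_w=\partial_\rho P_{\rho,G_w}$, which exists in total variation. For $w$ near $(1,0,\dots,0)$ we construct $\mu_w$ such that, for every $\Psi$ as above,
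$$\Psi\big(\mathbf p(P_w+t(\mu_w-\dot P_w))\big)=O(t^2).\tag{5.2}$$

If $d=2$, take $\mu_w=\tau_\rho'\nu/\{2\tau(\nu,P_w)\}$. Since $2\tau(\dot P_w,P_w)=\tau_\rho'$, the measure in (5.2) has Kendall's tau $\tau_\rho+O(t^2)$. Lemma 5.1(a) gives (5.2).

In the second case, put $v_0=1$, $\nu_0=\nu$ and $Q_j=N(\mathbf 0,v_j\boldsymbol\Sigma_\rho)$. For $j\ge1$, let $\nu_j$ have density $\partial_x\partial_yH_j$, where $H_j$ is smooth, compactly supported, and invariant under both symmetries. Then $\nu_j$ is symmetric with zero margins, and integration by parts gives $\tau(\nu_j,Q_k)=4\int H_j\,\mathrm dQ_k$. The $Q_k$ are symmetric and linearly independent, so these integrals can be prescribed. Choose
$$\tau(\nu_j,Q_k)=\tau_\rho'/2\quad(k\ge1),\qquad \tau(\nu_j,Q_0)=\tau_\rho'-\tau(\nu_0,Q_j).$$
Then $\tau(\nu_j,Q_k)+\tau(Q_j,\nu_k)=\tau_\rho'$ for all $j,k\ge0$. Thus the measures $Q_j+t(\nu_j-\partial_\rho Q_j)$ have the margins of $Q_j$, and all their pairwise taus equal $\tau_\rho+O(t^2)$. Lemma 5.1(b) gives (5.2) for $\mu_w=\sum_jw_j\,\nu_j\otimes N(\mathbf 0,v_j\boldsymbol\Sigma')$.

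**Step 3: an elliptical submodel.** By (5.2), the derivative of $\mathbf p$ at $P_w$ in the direction $\mu_w-\dot P_w$ is tangent to $\mathcal V$. By Lemma C.3, for a dense set of positive $w$, it equals the derivative of $w\mapsto\mathbf p(P_w)$ in some real direction $\dot w$ with $\sum_j\dot w_j=0$.

Consider the path $(\rho+t,G_{w+t\dot w})$. If $1-w_0<\delta$, it stays in $\mathcal N_\delta(\rho,G_0)$ for small $t$. Its ordering probabilities have the same derivative at $t=0$ as those of $P_w+t\mu_w$. Let $J_w$ be the resulting Fisher information. Lemma C.4 gives the lower bound $n\theta'(\rho)^2/J_w$.

Finally, let $w\to(1,0,\dots,0)$. All orderings have positive probability, so $J_w\to J(\nu)$. For $d>2$, we also use that the last $d-2$ coordinates are independent of $z$ and unperturbed in this limit. $\square$

*Proof of Theorem 4.1.* The upper bound follows from (3.1), because $\zeta$ is continuous in total variation. For the same reason, it suffices to prove the lower bound at a generic $\rho$.

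Put $\psi=\kappa-\tau_\rho$ and $\nu=\psi Q_0$. Then $\tau(\nu,Q_0)=\zeta$. If $\pi$ denotes the observed pair of orderings,
$$J(\nu)=\mathbb E\Big(\mathbb E\Big[\sum_i\psi(z_i)\,\Big|\,\pi\Big]\Big)^2\le n\zeta .$$
For $d=2$, Lemma 5.2 now gives the bound $4\gamma_\rho^2\zeta=\sigma_{12}^2$.

For $d>2$ and $G_0=\delta_1$, we must first remove the margins of $\nu$. The function $\bar\psi(x)=\mathbb E[\psi(z)\mid x]$ is bounded, continuous, even and centered. Let $\varphi$ be the standard normal density and define $u$ by
$$u(x)\varphi(x)=\int_{-\infty}^x\bar\psi\varphi .$$
Then $u$ is odd. By Mills' inequality, $u$ and $u'=\bar\psi+xu$ are bounded.

For small $t$, the map $(x,y)\mapsto(x+tu(x),y+tu(y))$ is increasing in each coordinate, so it changes no ordering probability. If $q_0$ is the density of $Q_0$, the image of $Q_0$ under this map has total variation derivative
$$-\partial_x\{u(x)q_0\}-\partial_y\{u(y)q_0\}.$$
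Adding this symmetric measure to $\nu$ makes both margins zero. It changes neither $J(\nu)$ nor $\tau(\nu,Q_0)$, so Lemma 5.2 gives the same bound. $\square$

### 5.3 Proof of Theorem 4.3

**Upper bound.** Two lines that meet in a closed disc form an angle equal to half the sum of the arcs they cut off. So the line through a fixed point of the disc and a uniform boundary point has uniform direction. In whitened coordinates, $s$ is a function of this direction with uniform mean $\tau_\rho$. Hence, for $z=\xi\boldsymbol\Sigma_\rho^{1/2}\mathbf U$ and fixed $\mu$,
$$\mathbb E[s(z-\mu)\mid\xi]=\tau_\rho\quad\text{whenever}\quad\mu^\top\boldsymbol\Sigma_\rho^{-1}\mu\le\xi^2.\tag{5.3}$$
In particular, $s(z_1-z_2)$ has mean $\tau_\rho$ and variance $1-\tau_\rho^2$ given the radii.

Now write
$$\zeta=\mathbb E\big[\{s(z_1-z_2)-\tau_\rho\}\{s(z_1-z_3)-\tau_\rho\}\big].$$
By (5.3), the conditional expectation given the radii vanishes unless $\xi_1>\max(\xi_2,\xi_3)$. That event has probability at most $1/3$. Cauchy–Schwarz gives $\zeta\le(1-\tau_\rho^2)/3$, so (3.1) is at most $c_n\omega_\rho^2+o(1)$.

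**Lower bound.** Fix a generic $\rho$ in the interior of $I$. Let $z=K^{U/2}Z$, where $U$ is uniform on $[0,1]$ and $Z\sim N(\mathbf 0,\boldsymbol\Sigma_\rho)$ is independent of $U$. This defines $G_0\in\mathcal G_K$. Put
$$b(u)=\frac{3\{(n+1)u-1\}}{2n-1},\qquad W=b(U)\,\frac{s(Z)-\tau_\rho}{1-\tau_\rho^2},\qquad \nu(\cdot)=\mathbb E[W;\,z\in\cdot\,].$$
The measure $\nu$ is symmetric and has mass zero. As $K\to\infty$, each comparison between two observations is decided by the one with the larger $U$. Therefore
$$2\tau(\nu,Q_0)\to2\,\mathbb E[b(U)U]=1 .$$

For the same reason, the orderings $\pi$ converge almost surely to a function of the order of the $U_i$ and the coordinate signs of the $Z_i$. The sum $\sum_iW_i$ is bounded and does not depend on $K$. Also, the $j$-th order statistic of the $U_i$ satisfies $\mathbb Eb(U_{(j)})=3(j-1)/(2n-1)$. Conditioning on that order and those signs gives
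$$\limsup_{K\to\infty}J(\nu)\le\frac1{1-\tau_\rho^2}\sum_{j=1}^n\frac{9(j-1)^2}{(2n-1)^2}=\frac{n}{c_n(1-\tau_\rho^2)} .$$
The bound in Lemma 5.2 is thus at least $c_n\omega_\rho^2-o(1)$ as $K\to\infty$. Its neighborhoods use only mixing laws in $\mathcal G_K$. Since $\delta$ is arbitrary and $\omega_\rho$ is continuous, the theorem follows. $\square$

### 5.4 Proof of Proposition 4.4

Let $\mu$ be the coordinatewise lower median of the first $N_0=\lceil N^{3/4}\rceil$ observations. For $G\in\mathcal G_K$, the marginal densities are uniformly bounded, and uniformly positive on $[-1,1]$. Hoeffding's inequality therefore gives $\mathbb E(|\mu|\wedge1)^r=O(N_0^{-r/2})$.

Let $\widehat\beta$ be the average of $s(z_i-\mu)$ over the remaining observations. This is a version of Blomqvist's (1950) statistic, and it is a function of the pooled ranks.

Given $\mu$, the differences $s(z_i-\mu)-s(z_i)$ are i.i.d. with second moment $O(|\mu|\wedge1)$. Their mean is $O(|\mu|^2\wedge1)$ by (5.3), because the squared bivariate radius dominates a $\chi_2^2$ variable. Hence $\widehat\beta$ equals the average of the $s(z_i)$ up to $o(N^{-1/2})$ in $L^2$, uniformly. Using $\widehat\beta$ in place of $\bar\tau$ proves (a).

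For (b), use $\frac98\widehat\tau-\frac18\widehat\beta$, where $\widehat\tau$ is Kendall's tau of the remaining observations. By the Hoeffding decomposition, $N$ times its mean squared error converges uniformly to $\operatorname{Var}(\frac94\kappa-\frac18s)$. This variance is continuous in total variation. At independence, $\operatorname{Var}\kappa=1/9$, $\operatorname{Cov}(\kappa,s)=1/4$ and $\operatorname{Var}s=1$, so it equals $7/16$. Finally, $\gamma_0^2=\pi^2/4$. $\square$

## 6 Conclusions

With many machines and an unknown generator, no rank-local method improves uniformly on the variance of Xu et al. (2016). For a pair of variables, averaged Kendall's tau is exactly asymptotically minimax for every local sample size.

Two questions remain open. Our argument does not say how large $m$ must be, as a function of $n$, before the bounds take effect. It also does not determine the optimal variance for an edge inside a larger connected component.

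## A Proofs of Technical Lemmas for Main Theory

### A.1 Diagrams, Flats and Angles

**Diagrams.** We call the coordinates $x$ and $y$ the two *colors*. *Transposition*, written with a superscript $t$, exchanges them. A *link* is a pair $p<i$ together with a color. Its sign is $\operatorname{sign}(x_i-x_p)$ or $\operatorname{sign}(y_i-y_p)$. A *diagram* $T$ is a set of links in which each $i$ has at most one link of each color to a smaller index. Let $\chi_T$ be the product of the signs of its links.

The $\chi_T$ form a basis of the bivariate rank functions. To see this, insert the observations one at a time. The indicator of an ordering is then a product over $i$ of affine functions of the signs of the links $(p,i)$, $p<i$. So the $\chi_T$ span, and there are $n!^2$ of them.

By a *component* of $T$ we mean a connected component with at least one link. It is odd or even according to its number of links. An even component is a double link on two observations, or is monochromatic, or else is called *regular*. A diagram is regular if all its components are. This includes the empty diagram.

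**Flats.** A *flat* $L$ consists of one partition of $\{1,\dots,n\}$ for each color. We identify it with the subspace on which each coordinate is constant on the blocks of its color. Write $u_A$ for the value on the block $A$, and put $\lambda_A=\sum_{i\in A}\lambda_i$. The flat of a diagram is the one on which its linked values coincide. Let $\mathcal T(L)$ be the set of diagrams with flat $L$.

Let $\Gamma(L)$ be the bipartite multigraph whose vertices are the blocks of both colors, and in which observation $i$ is an edge joining its two blocks. A block or a component of $\Gamma(L)$ is *trivial* if it contains only one observation.

Conditionally on $L$, the block values of independent $z_i\sim N(\mathbf 0,\boldsymbol\Sigma_\rho/\lambda_i)$ are Gaussian. Their covariance is $1-\rho^2$ times
$$(\mathbf D-\rho\mathbf W)^{-1}=\sum_{r\ge0}\rho^r(\mathbf D^{-1}\mathbf W)^r\mathbf D^{-1}.\tag{A.1}$$
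Here $\mathbf D=\operatorname{diag}(\lambda_A)$, and $W_{AE}$ equals $\lambda_{A\cap E}$ for opposite colors and $0$ otherwise. For a rank function $g$ of the block values, let $F_L[g](\lambda)$ be its mean under this law.

**Merges and angles.** A *merge* $a=(A,B)$ joins two blocks of the same color. Put $\ell_a=u_B-u_A$. Let $\partial_ag$ be half the jump of $g$ as $\ell_a$ increases through zero. This is a rank function on the merged flat. On a product of signs of linearly independent forms $\ell_e$, the operator $\partial_a$ replaces a factor $\pm\operatorname{sign}\ell_a$ by $\pm1$, and gives zero if there is no such factor.

Two distinct merges $e,f$ of $L$ define the *angle*
$$\alpha_{ef}(\lambda,\rho)=\arcsin\operatorname{corr}(\ell_e,\ell_f).$$
We also count as angles those defined in the same way from the last $d-2$ coordinates. These do not depend on $\rho$. The differential $\mathrm d$ is always taken in $\lambda$.

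Fix $\rho$. Let $\mathcal F$ be the smallest vector space of functions of $\lambda$ that contains the constants, and contains $F$ whenever $\mathrm dF=\sum_jF_j\,\mathrm d\alpha_j$ with $F_j\in\mathcal F$ and angles $\alpha_j$. Define $\mathcal F_0$ in the same way, using only angles that do not depend on $\rho$. Both spaces are algebras, by the product rule and induction.

By Lemma C.1, every $F_L[g]$ lies in $\mathcal F$. The means of monochromatic components lie in $\mathcal F_0$, as do the means of rank functions of the last $d-2$ coordinates.

For a fixed integer vector $c$, the identity $\sum_jc_j\,\mathrm d\alpha_j\equiv0$ is an analytic condition on $\rho$. It therefore holds either on all of $(-1,1)$ or on a discrete set. We call $\rho$ *generic* if it avoids all these discrete sets, for all $n$.

### A.2 Proof of Lemma 5.1

We need the following independence statement.

**Lemma A.1.** Let $\rho$ be generic. Let $q_R\in\mathcal F_0$ be indexed by the regular diagrams, and suppose that $q_R$ is unchanged when one component of $R$ is transposed. If $\sum_Rq_RF[\chi_R]\equiv0$, then every $q_R$ is zero.

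*Proof of Lemma 5.1.* Write $h=\sum_T\chi_Tg_T$, where $g_T$ is a rank function of the last $d-2$ coordinates. Under a product of symmetric measures $Q_i$ of mass one, the integral of $\chi_T$ factors over its components, and:

- an odd component contributes zero;
- a double link on $i,j$ contributes $\tau(Q_i,Q_j)$;
- a monochromatic component depends only on the margins;
- transposing a component does not change its contribution.

Let $e(T)$ be the number of double-link components of $T$, and $M(T)$ the union of its monochromatic components. For a regular $R$, consider
$$\sum_T\tau_\rho^{\,e(T)}F[\chi_{M(T)}]\,F[g_T],\tag{A.2}$$
where the sum is over diagrams with no odd component and with regular part $R$. Let $q_R\in\mathcal F_0$ be the average of (A.2) over all ways of transposing components of $R$. Then $F[h]=\sum_Rq_RF[\chi_R]$. If $F[h]\equiv c$, Lemma A.1 gives $q_\emptyset=c$ and $q_R=0$ for $R\ne\emptyset$.

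In (b), expand the integral in the same way and replace each $\tau(Q_i,Q_j)$ by $\tau_\rho$. The error is at most the stated bound. What remains is $\sum_Rq_R(\lambda)\int\chi_R\,\mathrm d\bigotimes_i Q_i=0$.

In (a), the $g_T$ are constants. By exchangeability, monochromatic components have the same integral under $Q^{\otimes n}$ as under the Gaussian with $\lambda=(1,\dots,1)$. Hence
$$\int h\,\mathrm dQ^{\otimes n}=\sum_Rp_R(\tau(Q))\int\chi_R\,\mathrm dQ^{\otimes n},$$
where $p_R$ is obtained from $q_R(1,\dots,1)$ by treating $\tau_\rho$ in (A.2) as a variable. It does not depend on $\rho$, and its degree is at most $n/2$. $\square$

### A.3 Proof of Lemma A.1

We extract the coefficients $q_R$ by applying jump operators two at a time. This takes three lemmas, which are proved in Appendix B. Let $\Omega$ be the real span of the forms $\mathrm d\alpha$ at the given $\rho$.

**Lemma A.2.** Every linear relation among the forms $\mathrm d\alpha$ is a linear combination of relations with integer coefficients. If $\eta_1,\dots,\eta_q$ is a basis of $\Omega$ and $\sum_jF_j\eta_j=0$ with $F_j\in\mathcal F$, then every $F_j$ is zero.

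Call a flat *connected* if $\Gamma(L)$ has exactly one nontrivial component, this component has at least three observations, and each color has a nontrivial block. A connected flat satisfies $L=L^t$ exactly when this component has two vertices. Call a merge $(A,B)$ *proper* if $A\cup B$ is not contained in a block of the opposite color.

Let $L_0,L_1,\dots,L_k$ be obtained from the whole space $L_0$ by successive merges $a_1,\dots,a_k$. Write $\partial_{\mathbf a}=\partial_{a_k}\cdots\partial_{a_1}$. This chain is *admissible* if:

- **(C1)** $L_j$ is connected for $j\ge2$, and $L_j\ne L_j^t$ for $2\le j<k$;
- **(C2)** every merge is proper, except for $a_k$ when $L_k=L_k^t$;
- **(C3)** if $a_j$ adds an observation to the nontrivial component, then $\Gamma(L_j)$ is a forest.

**Lemma A.3.** Let $L^*$ be connected. The vectors $(\partial_{\mathbf a}\chi_T)_{T\in\mathcal T(L^*)}$, over admissible chains ending at $L^*$, span $\mathbb R^{\mathcal T(L^*)}$.

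**Lemma A.4.** Let $\rho$ be generic. Take an admissible chain of even length $k$, and an even $j<k$. There is an $\mathcal F_0$-linear map $\mathcal D_j:\mathcal F\to\mathcal F$ such that, for every rank function $g$ on $L_j$,
$$\mathcal D_jF_{L_j}[g]=\begin{cases}F_{L_2}[\partial_{a_2}\partial_{a_1}(g+g^t)],&j=0,\\[2pt] F_{L_{j+2}}[\partial_{a_{j+2}}\partial_{a_{j+1}}g],&j\ge2.\end{cases}$$

*Proof of Lemma A.1.* We use induction on the largest number of components of a diagram with $q_R\ne0$. If only the empty diagram occurs, the claim is immediate.

Otherwise, among all components of such diagrams, choose one with the largest number $k$ of links. Let $L^*$ be its flat and $S$ its set of observations. Then $L^*$ is connected and $k$ is even.

Take an admissible chain ending at $L^*$ and apply $\mathcal D_0,\mathcal D_2,\dots,\mathcal D_{k-2}$ in turn. Since $q_{R^t}=q_R$, we obtain
$$\sum_Rq_RF_{L^*}[\partial_{\mathbf a}\chi_R]=0 .$$
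A term can be nonzero only if $R$ contains some $T\in\mathcal T(L^*)$. By the maximality of $k$, this $T$ is a whole component of $R$. The observations outside $S$ are unaffected by conditioning on $L^*$. Hence
$$\sum_{R'}\Big(\sum_{T\in\mathcal T(L^*)}(\partial_{\mathbf a}\chi_T)\,q_{T\cup R'}\Big)F[\chi_{R'}]=0,$$
where $R'$ runs over the regular diagrams that avoid $S$.

By the induction hypothesis, each inner sum vanishes. By Lemma A.3, every $q_{T\cup R'}$ vanishes. This contradicts the choice of $L^*$. $\square$

## B Proofs of Additional Lemmas

### B.1 Proof of Lemma A.2

Fix $\lambda^0\in(0,\infty)^n$. Since $\Omega$ is finite dimensional, finitely many tangent vectors separate its elements. Pass a smooth curve from $\lambda^0$ through these vectors and approximate it in $C^1$. This gives a polynomial curve $\lambda(t)$, $0\le t\le1$, that starts at $\lambda^0$ and stays in $(0,\infty)^n$. Restriction to this curve is injective on $\Omega$.

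Along the curve, each $f_j=e^{\mathrm i\alpha_j}$ is an algebraic function of $t$. These functions and $t$ generate the function field $\mathcal C$ of a compact Riemann surface, and $\mathrm i\,\mathrm d\alpha_j=\mathrm df_j/f_j$.

Suppose that $\sum_jc_j\,\mathrm df_j/f_j$ is the differential of an element of $\mathcal C$, possibly zero. Its residues vanish, so $\sum_jc_j\operatorname{ord}_Pf_j=0$ at every point $P$. The solutions of these equations are spanned by integer vectors. For an integer solution, $\prod_jf_j^{c_j}$ has no zeros or poles, so it is constant. Thus $c$ is a combination of integer relations, and the form is zero. This proves the first claim.

It also shows that the restrictions of $\eta_1,\dots,\eta_q$ satisfy the hypothesis of Lemma C.2. By induction, each element of $\mathcal F$ restricts to a linear combination of their iterated integrals with constant coefficients. Integrate $\sum_jF_j\eta_j=0$ from $0$ to $t$, and sort the resulting iterated integrals by their outermost form. Lemma C.2 gives $F_j=0$ along the curve, and in particular at $\lambda^0$. $\square$

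### B.2 Proof of Lemma A.3

First consider a single block $C$. There are $(|C|-1)!$ diagrams that are spanning trees of $C$ in its color. A sequence of merges that builds $C$ defines a functional that vanishes on the other diagrams of that color on $C$. A *comb from $r$* starts with $\{r\}$ and adds one observation at a time. Each of the following families has $(|C|-1)!$ members.

- **(F1)** For fixed $r\in C$, take the combs from $r$.
- **(F2)** For fixed $p\ne q$ in $C$, build $C'$ by a comb from $p$, build $C\setminus C'$ by a comb from $q$, and then merge the two parts.

Each family is linearly independent. For (F1), evaluate on the products of signs along Hamiltonian paths that start at $r$. For (F2), use the Hamiltonian paths in which $p$ and $q$ are adjacent. In both cases the evaluation matrix is diagonal with entries $\pm1$.

So each family gives a basis of the vectors indexed by the tree diagrams on $C$. Merges in different blocks commute, and the vectors for several blocks are tensor products. We may therefore build a chosen block last, using either family, and still span.

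We now use induction on the codimension of $L^*$. In codimension two, the nontrivial blocks are $\{p,q\}$ and $\{p,q'\}$, with opposite colors and $q\ne q'$. The claim is then clear.

In higher codimension, it suffices to span using chains whose last merge satisfies (C2) and (C3) and starts from a connected flat $L\ne L^t$. Indeed, for a fixed last merge, the vector on $\mathcal T(L^*)$ is a linear function of the vector of the earlier merges on $\mathcal T(L)$. There are three cases.

**Case 1: $L^*=L^{*t}$.** The nontrivial blocks are two copies of a set $S$ with $|S|\ge3$. Undoing any last merge leaves a connected flat whose component has three vertices.

**Case 2: $L^*\ne L^{*t}$, and $\Gamma(L^*)$ has a cycle, possibly of length two.** Some vertex $C$ of the cycle is not contained in an opposite block. Otherwise the cycle would consist of two equal blocks, and $L^*=L^{*t}$. Let $p,q$ be the edges of the cycle at $C$, and use (F2).

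The last merge is proper. Undoing it leaves the component connected through the rest of the cycle, with the same observations and at least four vertices. Both colors keep a nontrivial block. For this could fail only if $C=\{p,q\}$ were the sole nontrivial block of its color. The cycle would then have length two, and $C$ would lie in an opposite block.

**Case 3: $\Gamma(L^*)$ is a forest.** The nontrivial blocks form a subtree with at least two vertices. Let $C$ be a leaf of this subtree. If the subtree has exactly two vertices, choose one with $|C|\ge3$. Let $r$ be the edge of the subtree at $C$, and use (F1).

The last merge is proper, because there are no multiple edges. Undoing it turns one observation $i\ne r$ into a trivial component. The rest of the component is a tree with nontrivial blocks of both colors. So $L$ is connected and $L\ne L^t$. $\square$

### B.3 Proof of Lemma A.4

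Write $L=L_j$, $L'=L_{j+2}$, $a=a_{j+1}=(A,B)$ and $b=a_{j+2}$.

**Step 1: two types of double step.**

*Type I: $b=(A\cup B,C)$.* We claim that $A\cup B$ is neither contained in an opposite block nor a union of opposite blocks. The first assertion is (C2). If the second failed, $A\cup B$ would be the only block of its color in the nontrivial component of $L_{j+1}$. Then $b$ would add an observation. By (C3), the opposite blocks inside $A\cup B$ would all be trivial, contrary to (C1).

*Type II: $b=(C,D)$, where $A,B,C,D$ are four distinct vertices of $\Gamma(L)$.* We need three facts.

- Both merges are proper on $L$. This follows from (C2) unless $L'=L'^t$. In that case $A\cup B=C\cup D$, with opposite colors, and this set is split in both colors of $L$.
- As pairs of sets, $\{A,B\}\ne\{C,D\}$. This is clear for $j=0$. For $j\ge2$, equality would make $A$ and $B$ two-vertex components of $\Gamma(L)$. Since $L_{j+1}$ is connected, this would force $L=L^t$.
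- Some path in $\Gamma(L)$ joins $\{A,B\}$ to $\{C,D\}$. To get one, lift a shortest path from $A\cup B$ to $C\cup D$ in $\Gamma(L')$.

**Step 2: a functional on $\Omega$.** Let $\Pi_L$ be the product of the $\lambda_E$ over the blocks $E$ of both colors. Suppose that two merges $e,f$ of $L$ cut out the flat $L''$. Let $\mathbf g$ be the $2\times2$ covariance matrix of $\ell_e,\ell_f$ computed from (A.1). For any derivative, denoted by a dot,
$$\dot\alpha_{ef}=(\det\mathbf g)^{-1/2}\Big\{\dot g_{ef}-\frac{g_{ef}}2\Big(\frac{\dot g_{ee}}{g_{ee}}+\frac{\dot g_{ff}}{g_{ff}}\Big)\Big\}.\tag{B.1}$$
At $\rho=0$ the block values are independent, and $\det\mathbf g=\Pi_{L''}/\Pi_L$. Hence, for $r\ge1$, the coefficient $\alpha_{ef}^{(r)}$ of $\rho^r$ is a rational function of $\lambda$ times $\sqrt{\Pi_L/\Pi_{L''}}$. The same holds for the angles on every other flat.

Square roots of distinct squarefree products of the linear forms $\lambda_E$ are linearly independent over $\mathbb R(\lambda)$. By Step 1, $\Pi_L/\Pi_{L'}$ is not a square. Given $r\ge1$ and a real linear functional $\phi_0$ on $\mathbb R(\lambda)$, define
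$$\phi(\mathrm d\alpha)=\phi_0\Big(\text{the coefficient of }\sqrt{\Pi_L/\Pi_{L'}}\text{ in }\alpha^{(r)}\Big).$$

This extends linearly to $\Omega$. Indeed, by Lemma A.2 and genericity, a relation $\sum_i c_i\,\mathrm d\alpha_i=0$ holds for all $\rho$. So $\sum_i c_i\alpha_i^{(r)}$ is constant in $\lambda$, and the coefficient above is zero. Also, $\phi$ vanishes on angles that do not depend on $\rho$.

For $\mathrm dF=\sum_iF_i\,\mathrm d\alpha_i$, put
$$\mathcal D_jF=\frac\pi2\sum_iF_i\,\phi(\mathrm d\alpha_i).$$
By Lemma A.2 this is well defined. It obeys the product rule and vanishes on $\mathcal F_0$, so it is $\mathcal F_0$-linear.

**Step 3: other flats do not contribute.** If $\phi(\mathrm d\alpha_{ef})\ne0$, then $\Pi_{L'}\Pi_{L''}$ is a square. So the sets that are blocks in exactly one color are the same for $L'$ and $L''$. These sets are the vertices of the components with more than two vertices. Their intersections determine those components up to transposition. Since the codimensions agree, either $L''\in\{L',L'^t\}$, or both flats equal their own transposes.

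Suppose that $j\ge2$ and $L''\ne L'$. In either case, both flats are then contained in $L\cap L^t$. The nontrivial component of $L$ has an even number of vertices, because $j$ is even, and this number exceeds two. In $L\cap L^t$ the component has two vertices. So $L\cap L^t$ has codimension at least two in $L$. This forces $L'=L''$, a contradiction.

For $j=0$, the flat $L'^t$ also contributes, with the same angle as $L'$. This produces the term $g^t$.

By Lemma C.1, it remains to choose $r$ and $\phi_0$ so that
$$\phi(\mathrm d\alpha_{ef})=\partial_b\partial_a(\operatorname{sign}\ell_e\operatorname{sign}\ell_f)\tag{B.2}$$
for every pair $e,f$ that cuts out $L'$. The asserted formula then holds for products of signs of independent forms, and these span the rank functions on $L$.

**Step 4: Type I.** There are three such pairs. Let $\alpha_A=\arcsin\operatorname{corr}(u_B-u_A,u_C-u_A)$, and define $\alpha_B,\alpha_C$ likewise. Condition (B.2) asks for the values $1,-1,0$ on these three angles.

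Take $r=2$. Blocks of the same color have no first-order term in (A.1). So $\alpha^{(2)}$ is given by (B.1) at $\rho=0$, with the dot denoting the coefficient of $\rho^2$. In particular,
$$\dot g_{aa}=\sum_E\frac1{\lambda_E}\Big(\frac{\lambda_{A\cap E}}{\lambda_A}-\frac{\lambda_{B\cap E}}{\lambda_B}\Big)^2,$$
where $E$ runs over the opposite blocks.

Multiply the braces in (B.1) by $\lambda_A+\lambda_B$, and restrict the resulting rational functions to the hyperplane $\lambda_A+\lambda_B=0$. Since $A\cup B$ is not an opposite block, only the terms containing $1/g_{aa}=\lambda_A\lambda_B/(\lambda_A+\lambda_B)$ survive. For $\alpha_A,\alpha_B,\alpha_C$ we obtain $Y,-Y,0$, where
$$Y=\frac1{2\lambda_A}\sum_E\frac{\lambda_{E\cap(A\cup B)}^2}{\lambda_E}.$$

By Step 1, some $E$ meets $A\cup B$, does not contain it, and has an observation $i$ outside it. Then $Y$ depends nontrivially on $\lambda_i$, so $Y\ne0$. Evaluating at a suitable point of the hyperplane and rescaling gives a functional with the required three values. Extend it linearly to obtain $\phi_0$.

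**Step 5: Type II.** Only the pair $a,b$ cuts out $L'$, so we need $\alpha_{ab}^{(r)}\ne0$ for some $r\ge1$. Let $r$ be the distance from $\{A,B\}$ to $\{C,D\}$ in $\Gamma(L)$.

By (A.1), $g_{ab}$ has no terms of order below $r$. Its coefficient of $\rho^r$ is a sum over the shortest paths between these two sets. A path contributes the product of its edge weights $\lambda_i$, divided by the product of its vertex weights $\lambda_V$. The sign is positive from $A$ to $C$ and from $B$ to $D$, and negative otherwise. We show that this sum is not identically zero.

After renaming within the pairs, we can find a shortest path $A=V_0,V_1,\dots,V_r=C$ and observations $q\in B\setminus V_1$ and $q'\in D\setminus V_{r-1}$.

- Let $r\ge2$. If $B\subset V_1$, start the path at $B$ instead. Properness gives $A\not\subset V_1$. Treat the other end in the same way.
- Let $r=1$. If $B\subset C$, use an edge from $B$ to $C$. Then $A\not\subset C$ by properness, and $D\not\subset B$ because $D$ is disjoint from $C$. The case $D\subset A$ is symmetric.

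Give weight $1$ to $q$, $q'$ and the edges of this path, and call them heavy. Give weight $\epsilon$ to all other edges. The vertices $A,B,C,D$ have weight at least one. So a path that uses a light edge has more light edges than vertices of weight $O(\epsilon)$, and it contributes $O(\epsilon)$.

Consider a shortest path made of heavy edges that starts at $B$. If $r=1$, it ends at $D$, because no heavy edge joins $B$ to $C$. If $r\ge2$, it follows $q$ to a vertex off the chosen path, and can continue only along $q'$ to $D$. By symmetry, a heavy shortest path that ends at $D$ starts at $B$.

All heavy shortest paths therefore have positive sign, and the chosen path contributes an amount bounded away from zero. The sum is positive for small $\epsilon$. $\square$

## C Auxiliary Lemmas

**Lemma C.1** (Schläfli's formula; Plackett, 1954). Let $(\ell_1,\dots,\ell_k)$ be a nondegenerate centered Gaussian vector whose covariance depends smoothly on parameters. Then
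$$\mathrm d\,\mathbb E\prod_i\operatorname{sign}\ell_i=\frac2\pi\sum_{e<f}\mathbb E\Big[\prod_{i\ne e,f}\operatorname{sign}\ell_i\ \Big|\ \ell_e=\ell_f=0\Big]\,\mathrm d\arcsin\operatorname{corr}(\ell_e,\ell_f).$$

**Lemma C.2** (Deneufchâtel et al., 2011, Theorem 1). Let $\mathcal C\supset\mathbb C$ be a field of meromorphic functions near $[0,1]$ that is closed under differentiation. Let $u_1,\dots,u_q\in\mathcal C$ be analytic there. Suppose that no nontrivial complex linear combination of the $u_j$ is the derivative of an element of $\mathcal C$. Then the constant $1$ and the iterated integrals
$$\int_{0<t_1<\dots<t_k<t}u_{j_1}(t_1)\cdots u_{j_k}(t_k)\,\mathrm dt_1\cdots\mathrm dt_k$$
are linearly independent over $\mathcal C$.

**Lemma C.3** (Generic smoothness; Hartshorne, 1977, Section III.10). Let $\mathbf p$ be a polynomial map from a complex affine space, and let $\mathcal V$ be the Zariski closure of its image. For $w$ outside a proper algebraic subset, the range of the differential of $\mathbf p$ at $w$ is
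$$\{\mathbf v:\ \nabla\Psi(\mathbf p(w))\cdot\mathbf v=0\text{ for every polynomial $\Psi$ vanishing on }\mathcal V\}.$$
If $\mathbf p$ has real coefficients, it suffices to use real $\Psi$. At real $w$, real vectors in this range have real preimages.

**Lemma C.4** (Local asymptotic minimax bound; van der Vaart, 1998, Theorem 8.11). Let $\mathbf p_t$ be a smooth family of strictly positive probability vectors, with Fisher information $J>0$ at $t=0$. Let $\theta(t)$ be smooth. For estimators based on $m$ i.i.d. draws and every $t_0>0$,
$$\liminf_{m\to\infty}\ \inf_{\widehat\theta}\ \sup_{|t|\le t_0}m\,\mathbb E_t(\widehat\theta-\theta(t))^2\ge\theta'(0)^2/J .$$
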